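# A Rate-Optimal Oracle Inequality for Quasi-Bayesian Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier and Guedj (2017) proved an oracle inequality for quasi-Bayesian non-negative matrix factorization. Its remainder is of order $r(m_1+m_2)$ times a logarithm of the dimensions, of the size of the factors and of the approximation error. We show that their estimator does lose a logarithm, already at non-negative rank two. We then give priors that remove it. The new inequality has leading constant one and holds with high probability under dependent sub-Gaussian noise. Its remainder is at most of order $r(m_1+m_2)$, and is minimax optimal for every column sparsity profile of the factors.

## 1 Introduction

Non-negative matrix factorization (NMF), popularized by Lee and Seung (1999), approximates a non-negative $m_1\times m_2$ matrix $M$ by a product $UV^\top$ of non-negative matrices with few columns. These columns describe parts of the data and are often sparse.

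When $M$ is observed with noise, Alquier and Guedj (2017) estimate it by the mean $\widehat M_\lambda$ of a quasi-posterior at inverse temperature $\lambda=1/4$. Their Theorem 1, in its corrected version, reads
$$\mathbb E\|\widehat M_\lambda-M\|_F^2\le\inf_{U^0,V^0}\big\{\|U^0V^{0\top}-M\|_F^2+\mathcal R\big\}.$$
For factors with $r$ columns, $\mathcal R\ge4r(m_1\vee m_2)\log(2r(m_1\vee m_2))$. The remainder also grows with the size of the factors and with the approximation error.

Several related bounds are known. Dalalyan (2020) treats other noise distributions and a spectral prior, with a remainder that is still logarithmic in the size of the signal. Nuclear norm penalization attains leading constant one and remainder $r(m_1+m_2)$ (Koltchinskii et al., 2011), but it does not return non-negative factors and its bound does not improve under sparsity. For sparse factors with continuous entries, the bounds of Soni et al. (2016) and Klopp et al. (2019) have leading constants larger than one and an extra logarithm. The latter authors avoid this logarithm for finite alphabets. Hayashi and Watanabe (2017) and Hayashi et al. (2026) study Bayesian NMF asymptotically, for a fixed matrix.

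This paper replaces $\mathcal R$ by an absolute constant times $1+\Delta(U^0,V^0)$, where
$$\Delta(U^0,V^0)=\sum_{\ell=1}^r\Big(s_\ell\log\frac{em_1}{s_\ell}+t_\ell\log\frac{em_2}{t_\ell}\Big)\le r(m_1+m_2),\tag{1}$$
and $s_\ell,t_\ell$ count the non-zero entries in the $\ell$-th columns of $U^0,V^0$. The leading constant remains one and the factors may be arbitrarily large. The bound also holds for a single factorization drawn from the quasi-posterior. We keep the quasi-likelihood of Alquier and Guedj, and change only the prior and the tuning of $\lambda$.

Some change is necessary. For $m\times m$ matrices of non-negative rank two with bounded factors, we prove that their estimator has worst-case risk at least of order $m\log m$, whereas ours is of order $m$.

Section 2 defines the model and the estimator. Section 3 states the oracle inequality and Section 4 the lower bounds. Section 5 discusses computation and limitations. The proofs are in Section 6.

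## 2 Notation

Let $m_1,m_2\ge2$ and $N=m_1m_2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The function $\varphi(s,m)=s\log(em/s)$, with $\varphi(0,m)=0$, increases in $s\in[0,m]$ and satisfies $s\le\varphi(s,m)\le m$.

Let $\mathbb I$ be one of $\mathbb R_+$, $[0,L]$ or $\mathbb R$. Let $\mathcal M(\mathbb I)$ be the set of pairs $(U,V)\in\mathbb I^{m_1\times r}\times\mathbb I^{m_2\times r}$, with $r\ge0$ arbitrary. For an integer $d\ge1$, set
$$\mathcal X_d(\mathbb I)=\{UV^\top:(U,V)\in\mathcal M(\mathbb I),\ \Delta(U,V)\le d\},\qquad\mathcal X_d=\mathcal X_d(\mathbb R).$$
If $A\in\mathcal X_d(\mathbb I)$ and $B\in\mathcal X_{d'}(\mathbb I)$, concatenating factors gives
$$(A+B)/2\in\mathcal X_{d+d'}(\mathbb I),\qquad A-B\in\mathcal X_{d+d'}.\tag{2}$$
For $\mathbb I=\mathbb R_+$ or $\mathbb R$, the set $\mathcal X_{2N}(\mathbb I)$ contains every matrix with entries in $\mathbb I$, since one factor may be an identity matrix.

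An *$\varepsilon$-net* of a set is a maximal subset with pairwise distances larger than $\varepsilon$. Every point of the set is then within $\varepsilon$ of the net.

### 2.1 Model

We observe $Y=M+\mathcal E$, where $M$ has non-negative entries.

**C1.** *For every matrix $A$, $\mathbb E\exp\langle\mathcal E,A\rangle\le\exp(\|A\|^2/2)$.*

The entries of $\mathcal E$ may be dependent or discrete. The noise condition of Alquier and Guedj implies C1. Indeed, with the sign convention of Dalalyan and Tsybakov (2008), it gives i.i.d. entries satisfying $\mathbb E[\varepsilon\psi(\varepsilon)]=\mathbb E[g(\varepsilon)\psi'(\varepsilon)]$ for bounded Lipschitz $\psi$, where $0\le g\le1$. Thus $\Phi(t)=\mathbb Ee^{t(\varepsilon\wedge R)}$ satisfies $\Phi'(t)\le t\Phi(t)$ for $t>0$. Integrate, let $R\to\infty$, and repeat with $-\varepsilon$.

### 2.2 Prior

The prior lives on a countable set $\Theta$. Each $\theta\in\Theta$ carries a pair $(U_\theta,V_\theta)\in\mathcal M(\mathbb I)$, its product $X_\theta=U_\theta V_\theta^\top$, and an integer cost $c_\theta\ge1\vee\Delta(U_\theta,V_\theta)$. The first condition says that these products do not cluster anywhere.

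**C2.** *There is $H\ge1$ such that, for every matrix $A$ and all integers $c,k\ge1$,*
$$\#\{\theta:c_\theta=c,\ \|X_\theta-A\|\le k\sqrt c\}\le e^{Hc}k^{2(c\wedge2N)}.$$

The second says that every factorization can be rounded to $\Theta$ with little bias.

**C3.** *There is $\eta\in[0,1]$ such that, for all $d\ge1$ and $B\in\mathcal X_d(\mathbb I)$, some probability $\rho$ on $\Theta$, with mean $\bar B=\int X_\theta\,\mathrm d\rho$, satisfies*
$$\int c_\theta\,\mathrm d\rho\le6d,\qquad\int\|X_\theta-B\|^2\mathrm d\rho\le16d,\qquad\bar B\in\mathcal X_d,\qquad\|\bar B-B\|^2\le\eta d.$$

Given $\lambda\ge1/4$, we define
$$\pi(\theta)\propto\exp\{-\lambda(\kappa c_\theta+\|X_\theta\|)\},\qquad\kappa=\kappa_0(1+H/\lambda),\tag{3}$$
where $\kappa_0$ is a sufficiently large absolute constant. Lemma 3 shows that $\pi$ is proper. The following examples are verified in Section 6.5.

1. **Net prior** ($\mathbb I=\mathbb R_+$). Fix $\eta\in(0,1]$. For each $d\le2N$, take a $\sqrt{\eta d}$-net of $\mathcal X_d(\mathbb R_+)$. Give each of its points the cost $d$ and a non-negative factorization with $\Delta\le d$. Let $\Theta$ be the disjoint union of these nets. Then $H=20+\log(1/\eta)$.

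2. **Grid prior** ($\mathbb I=[0,L]$). Put $q=\lceil L^2\sqrt{m_1\vee m_2}\rceil$. Let $\Theta$ consist of all pairs without zero columns, including the empty pair, whose entries lie in $\{0,L/q,\dots,L\}$. The cost is $1\vee\lceil\Delta\rceil$. Then $H=3+\log q$ and $\eta=0$.

3. **Multilevel prior** ($\mathbb I=\mathbb R$). Let $P_{d,j}$ be a $2^{-j}\sqrt d$-net of $\mathcal X_d$. Let $\Theta$ consist of the tuples $(d,j,X_0,X',X'')$ with $d\le2N$, $j\ge1$, $X_0\in P_{d,0}$, $X'\in P_{d,j-1}$, $X''\in P_{d,j}$ and
$$\|X'-X_0\|\le2\sqrt d,\qquad\|X''-X'\|\le3\cdot2^{-j}\sqrt d.$$
Set $X_\theta=X_0+2^j(X''-X')\in\mathcal X_{3d}$ and $c_\theta=3jd$. Then $H=25$ and $\eta=0$.

Priors on nets appear in Ghosal et al. (2000), and similar sparsity weights in Rigollet and Tsybakov (2011). Gao et al. (2020) use a factor like $e^{-\lambda\|X\|}$ to handle unbounded signals. The third example borrows the randomized telescoping sum of Rhee and Glynn (2015).

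### 2.3 Quasi-posterior and estimator

**Definition 1.** As in Alquier and Guedj (2017),
$$\widehat\rho_\lambda(\theta)\propto\exp\{-\lambda\|Y-U_\theta V_\theta^\top\|^2\}\,\pi(\theta),\qquad\widehat M_\lambda=\int U_\theta V_\theta^\top\,\mathrm d\widehat\rho_\lambda.$$

## 3 An oracle inequality

Throughout, $C$ is an absolute constant whose value may change between statements.

**Theorem 1.** *Let $\lambda\ge1/4$ and assume C1, C2 and C3. There is a random variable $\xi\ge0$, with $\mathbb P(\xi>x)\le e^{-x}$ for all $x\ge0$, such that almost surely*
$$\int\Big(\|X_\theta-M\|^2+\frac\kappa8c_\theta\Big)\mathrm d\widehat\rho_\lambda\le\inf_{(U^0,V^0)\in\mathcal M(\mathbb I)}\Big\{(1+\eta)\|U^0V^{0\top}-M\|^2+9\kappa\Delta(U^0,V^0)\Big\}+9\kappa+C\xi.$$

By Jensen's inequality, the left-hand side dominates $\|\widehat M_\lambda-M\|^2$. It also controls the error and the complexity of a draw from $\widehat\rho_\lambda$. For our three examples the theorem takes the following form.

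**Corollary 1.** *Assume C1, and use one of the following:*

- *(i) the net prior with $\eta=1/N$ and $\lambda\ge\log N$;*
- *(ii) the grid prior with $\lambda\ge1+\log q$;*
- *(iii) the multilevel prior with $\lambda\ge1/4$.*

*Then*
$$\mathbb E\|\widehat M_\lambda-M\|^2\le\mathbb E\int\|X_\theta-M\|^2\mathrm d\widehat\rho_\lambda\le\inf_{(U^0,V^0)\in\mathcal M(\mathbb I)}\big\{\|U^0V^{0\top}-M\|^2+C\Delta(U^0,V^0)\big\}+C.$$
*With probability at least $1-e^{-x}$, the same inequalities hold without the expectations after adding $Cx$ to the last member.*

In case (i), the prior is carried by non-negative factors, and the infimum covers every factorization allowed by Alquier and Guedj. In case (iii), the infimum covers all real factorizations. This case includes their value $\lambda=1/4$, and also $\lambda=1/2$, which gives the actual posterior under standard Gaussian noise. Neither estimator depends on the rank, the sparsity or the size of $M$.

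If the columns of both factors have at most $s$ non-zero entries and $m_1=m_2=m$, the remainder is at most of order $rs\log(em/s)$. In dictionary learning, where each row of $V^0$ has at most $s\le r$ non-zero entries, concavity of $\varphi$ gives $\Delta\le m_1r+m_2s\log(er/s)$.

**Remark 1.** The net prior can also be used at $\lambda=1/4$. With $\eta=1$, Theorem 1 gives $\mathbb E\|\widehat M_{1/4}-M\|^2\le C(1+\Delta(U^0,V^0))$ whenever $M=U^0V^{0\top}$ with non-negative factors.

**Remark 2.** If $\mathcal E/\sigma$ satisfies C1, apply the procedure to $Y/\sigma$ and rescale. The remainder is multiplied by $\sigma^2$.

## 4 Lower bounds

In this section the entries of $\mathcal E$ are independent $\mathcal N(0,1)$ variables. We first show that the remainder in Corollary 1 has the right order.

**Theorem 2.** *Let $r\le m_1\wedge m_2$, and take integers $1\le s_\ell\le m_1$ and $1\le t_\ell\le m_2$ for $\ell\le r$. Let $\mathcal C$ be the set of products of non-negative factors with $r$ columns, whose $\ell$-th columns have at most $s_\ell$ and $t_\ell$ non-zero entries. Then*
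$$\inf_{\widehat M}\sup_{M\in\mathcal C}\mathbb E\|\widehat M-M\|^2\ge\frac1C\sum_{\ell=1}^r\big(\varphi(s_\ell,m_1)+\varphi(t_\ell,m_2)\big).$$

We now turn to the priors of Alquier and Guedj. These have $K$ columns and take the form
$$U_{i\ell}=\gamma_\ell x_{i\ell},\qquad V_{j\ell}=\gamma_\ell y_{j\ell},\qquad x_{i\ell},y_{j\ell}\sim f,\quad\gamma_\ell\sim h,\tag{4}$$
where all variables are independent and $f,h$ are densities on $\mathbb R_+$. As they do, we assume that $S_f=1\vee\int x^2f(x)\,\mathrm dx$ is finite, that $\int_1^2h>0$, and that $\int_0^th\ge\alpha t^\beta$ for small $t$, where $\alpha\in(0,1)$ and $\beta\ge0$.

**Theorem 3.** *Fix such $f$ and $h$. Suppose that, for some $a>0$ and $x_0\in(0,1]$, the ratio $f(x)/x^{a-1}$ is bounded above and away from zero on $(0,x_0]$. Then there are $c_0>0$ and $m_0$, depending only on $f$ and $h$, with the following property. For $m_1=m_2=m\ge m_0$ and every $2\le K\le m$, there is $M=U^0V^{0\top}$ with $U^0,V^0\in[0,1]^{m\times2}$ for which the estimator built on (4) satisfies*
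$$\mathbb E\|\widehat M_{1/4}-M\|^2\ge c_0\,m\log m.$$

The condition at zero holds for all their examples of $f$: exponential, gamma, truncated Gaussian and heavy-tailed. On the same matrices and at the same temperature, Remark 1 gives risk $O(m)$.

## 5 Algorithms and limitations

The grid prior is explicit, so its quasi-posterior can be explored by Metropolis–Hastings. We make no claim about the mixing time. The other two priors are theoretical constructions. Our absolute constants are large and have not been optimized.

Four properties are desirable: non-negative factors under the prior, leading constant one, no logarithmic loss, and $\lambda=1/4$. Corollary 1(i) has the first three, and Corollary 1(iii) has the last three. Whether a single prior has all four is left open.

## 6 Proofs

We first control the entropy of $\mathcal X_d$ and the noise. We then bound a sum over $\Theta$ and the normalizing constant of $\widehat\rho_\lambda$. Section 6.4 combines these bounds to prove Theorem 1. The remaining subsections treat the examples and the lower bounds.

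### 6.1 Entropy and noise

We use two published results.

- **Warren (1968).** If $n\ge d$, then $n$ polynomials of degree at most two in $d$ real variables realize at most $(8en/d)^d$ sign vectors in $\{-1,1\}^n$.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $\mathcal T$ be a subset of the unit ball that contains $0$, with covering numbers $\mathcal N(\mathcal T,\varepsilon)$. Under C1, with probability at least $1-2e^{-u^2}$,
$$\sup_{D\in\mathcal T}|\langle\mathcal E,D\rangle|\le C\Big(\int_0^1\sqrt{\log\mathcal N(\mathcal T,\varepsilon)}\,\mathrm d\varepsilon+u\Big).$$

A *pattern* is the list of column supports of a pair without zero columns. Since $\binom ms\le e^{\varphi(s,m)}$,
$$\sum_{\emptyset\ne I\subset\{1,\dots,m\}}e^{-2\varphi(|I|,m)}\le\sum_{s\ge1}e^{-s}=\frac1{e-1}.$$
The sum of $e^{-2\Delta}$ over all patterns is therefore at most $\sum_{r\ge0}(e-1)^{-2r}\le2$. Hence
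$$\#\{\text{patterns with }\Delta\le d\}\le2e^{2d}.\tag{5}$$

The general covering bound of Zhang and Kileel (2023) for polynomial images would cost a factor $\log N$ here. We combine Warren's bound with the random extraction argument of Dudley (1978) instead.

**Lemma 1.** *Let $R\ge\varepsilon>0$. If $P\subset\mathcal X_d$ lies in a ball of radius $R$ and has pairwise distances at least $\varepsilon$, then $|P|\le e^{20d}(R/\varepsilon)^{2d}$.*

*Proof.* The set $P$ is finite, and we may assume $|P|\ge2$. Let $A$ be the center of the ball and put $z_X=((X-A)/R,1)\in\mathbb R^{N+1}$. For distinct $X,X'\in P$, both vectors have squared norm at most $2$, and
$$\|z_X\|^2\|z_{X'}\|^2-\langle z_X,z_{X'}\rangle^2\ge\|X-X'\|^2/R^2.$$
Their angle is thus at least $\varepsilon/(2R)$. A standard Gaussian vector has inner products of opposite signs with them with probability at least $p=\varepsilon/(7R)$.

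Put $y=d^{-1}\log|P|$ and $n=d+\lfloor2dy/p\rfloor$. Since $\binom{|P|}2e^{-pn}<1$, there are $g_1,\dots,g_n$ for which the vectors $(\operatorname{sign}\langle g_i,z_X\rangle)_{i\le n}$, $X\in P$, are distinct and have no zero coordinate.

Each $X\in P$ has a factorization without zero columns and with $\Delta\le d$. For a fixed pattern, $\langle g_i,z_{UV^\top}\rangle$ is a polynomial of degree at most two in at most $d$ variables. By (5) and Warren's bound, $|P|\le2e^{2d}(8en/d)^d$. As $n/d\le(1+2y)/p$, we obtain
$$y\le6+\log(1+2y)+\log(1/p)\le7+y/2+\log(1/p).$$
So $y\le20+2\log(R/\varepsilon)$. ∎

**Lemma 2.** *Under C1, there are an absolute constant $C_1$ and a variable $\xi\ge0$ with $\mathbb P(\xi>x)\le e^{-x}$ such that*
$$\langle\mathcal E,D\rangle^2\le C_1(d+\xi)\|D\|^2\qquad\text{for all }d\ge1\text{ and }D\in\mathcal X_d.$$

*Proof.* Let $Z_d=\sup\{\langle\mathcal E,D\rangle^2:D\in\mathcal X_d,\ \|D\|\le1\}$. By Lemma 1, the entropy integral of this set is at most $C\sqrt d$. Dudley's inequality with $u^2=2d+x$ gives $\mathbb P(Z_d>C_1(d+x))\le2e^{-2d-x}$. Set $\xi=\sup_d(Z_d/C_1-d)_+$ and sum over $d$. The claim follows because $\mathcal X_d$ is a cone. ∎

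### 6.2 Upper bound for the local prior mass

**Lemma 3.** *Under C2, the prior (3) is proper, and for every matrix $A$,*
$$\sum_\theta\exp\Big\{-\lambda\Big(\frac\kappa8c_\theta+\frac{\|X_\theta-A\|^2}{224}\Big)\Big\}\le1.$$

*Proof.* Group the terms by $c_\theta=c$ and $(k-1)\sqrt c\le\|X_\theta-A\|<k\sqrt c$. Since $\lambda\ge1/4$ and $\lambda\kappa\ge\kappa_0H$, the sum is at most
$$\sum_{c,k\ge1}\exp\big\{c\big[H-\kappa_0H/8+2\log k-(k-1)^2/896\big]\big\}.$$
For a large enough absolute $\kappa_0$, the bracket is at most $-2k$ for all $k\ge1$ and $H\ge1$. The bound follows from $\sum_{c,k}e^{-2ck}\le1$.

The same grouping with $A=0$ bounds the total mass in (3) by $\sum_{c,k}e^{(H-\lambda\kappa)c}k^{4N}e^{-\lambda(k-1)}$, which is finite. ∎

### 6.3 Upper bound for the free energy

Define
$$Q(X)=\|Y-X\|^2+\|X\|,\qquad G(\theta)=Q(X_\theta)+\kappa c_\theta,\qquad F=-\frac1\lambda\log\sum_\theta e^{-\lambda G(\theta)}.$$
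Then $\widehat\rho_\lambda(\theta)=e^{-\lambda(G(\theta)-F)}$.

**Lemma 4.** *Under C1–C3, for all $d\ge1$ and $B\in\mathcal X_d(\mathbb I)$,*
$$F\le Q(B)+7\kappa d+\xi+\frac\eta4\|B-M\|^2.$$

*Proof.* Take $\rho$ from C3. We have $F\le\inf G\le\int G\,\mathrm d\rho$. Expand the square around $B$ and use $\int\|X_\theta\|\,\mathrm d\rho\le\|B\|+4\sqrt d$ to get
$$F\le Q(B)+20d+6\kappa d-2\langle M-B,\bar B-B\rangle-2\langle\mathcal E,\bar B-B\rangle.$$
The first cross term is at most $2\sqrt{\eta d}\,\|M-B\|\le4d+\eta\|M-B\|^2/4$. Since $\bar B-B\in\mathcal X_{2d}$, Lemma 2 bounds the second by
$$2\sqrt{C_1d(2d+\xi)}\le(C_1+2)d+\xi.$$
It suffices to take $\kappa_0\ge C_1+26$. ∎

### 6.4 Proof of Theorem 1

We compare each $X_\theta$ both with the oracle and with their midpoint. Using segments to obtain leading constant one is an idea from aggregation (Audibert, 2007; Dai et al., 2012).

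Fix $(U^0,V^0)\in\mathcal M(\mathbb I)$ and set
$$A=U^0V^{0\top},\qquad d=\lfloor\Delta(U^0,V^0)\rfloor+1,\qquad b=\|A-M\|^2.$$
For $\theta\in\Theta$, write $X=X_\theta$, $c=c_\theta$ and $\delta=\|X-A\|$. By (2), $B=(A+X)/2$ belongs to $\mathcal X_{c+d}(\mathbb I)$. It satisfies
$$Q(B)\le\tfrac12Q(A)+\tfrac12Q(X)-\delta^2/4,\qquad\|B-M\|^2\le2b+\delta^2/2.$$
Lemma 4, applied to $A$ and to $B$, gives
$$F\le Q(A)+7\kappa d+\xi+\eta b/2,$$
$$F\le\tfrac12Q(A)+\tfrac12Q(X)-\delta^2/8+7\kappa(c+d)+\xi+\eta b/2.$$
Average these inequalities with weights $13/14$ and $1/14$, and subtract from $G(\theta)$:
$$G(\theta)-F\ge\frac{27}{28}\big(Q(X)-Q(A)\big)+\frac{\delta^2}{112}+\frac{\kappa c}2-7\kappa d-\xi-\frac{\eta b}2.\tag{6}$$

Next, $X-A\in\mathcal X_{c+d}$. With $C_2=56(2\sqrt{C_1}+1)^2$, Lemma 2 gives
$$\begin{aligned}Q(X)-Q(A)&\ge\|X-M\|^2-b-2\langle\mathcal E,X-A\rangle-\delta\\&\ge\|X-M\|^2-b-(2\sqrt{C_1}+1)\,\delta\sqrt{c+d+\xi}\\&\ge\|X-M\|^2-b-\delta^2/224-C_2(c+d+\xi).\end{aligned}$$
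Take $\kappa_0\ge4C_2$. Then (6) yields $G(\theta)-F\ge\Psi(\theta)+\kappa c/8+\delta^2/224$, where
$$\Psi(\theta)=\frac{27}{28}\big(\|X_\theta-M\|^2-b\big)+\frac{\kappa c_\theta}8-8\kappa d-(C_2+1)\xi-\frac{\eta b}2.$$
By Lemma 3, $\int e^{\lambda\Psi}\mathrm d\widehat\rho_\lambda\le1$. Jensen's inequality gives $\int\Psi\,\mathrm d\widehat\rho_\lambda\le0$, and therefore
$$\int\Big(\|X_\theta-M\|^2+\frac\kappa8c_\theta\Big)\mathrm d\widehat\rho_\lambda\le(1+\eta)b+9\kappa d+2(C_2+1)\xi.$$
Since $\xi$ does not depend on $(U^0,V^0)$, we may take the infimum. ∎

### 6.5 The three priors and Corollary 1

For the net and multilevel priors, it is enough to check C3 for $d\le2N$, since $\mathcal X_d(\mathbb I)$ does not grow afterwards.

*Net prior.* C2 is Lemma 1 with $R/\varepsilon=k/\sqrt\eta$. For C3, take a point mass at a point of the $d$-th net within $\sqrt{\eta d}$ of $B$.

*Grid prior.* By (5), at most $2e^{2c}q^c$ pairs have cost $c$, which gives C2.

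For C3, write $B=UV^\top$ with $(U,V)\in\mathcal M([0,L])$ and $\Delta\le d$. Round all entries independently and without bias to adjacent grid points, then delete the components that vanish. Supports do not grow, so the cost is at most $d$. Independence gives $\bar B=B$. At most $d(m_1\vee m_2)$ products $U_{i\ell}V_{j\ell}$ are non-zero. After rounding, each has variance at most $L^4/(2q^2)$, and they are independent across $\ell$. The mean squared error is thus at most $d$.

*Multilevel prior.* Fix $(d,j)$ with $3jd=c$, and note that $\|X_\theta-X_0\|\le3\sqrt d$. If $\|X_\theta-A\|\le k\sqrt c$, then $\|X_0-A\|\le5jk\sqrt d$. Lemma 1, applied in turn to $X_0$, $X'$ and $X''$, leaves at most
$$e^{60d}(5jk\cdot2^j\cdot3)^{2d}\le e^{70jd}k^{2d}$$
choices. There are at most $c\le e^c$ pairs $(d,j)$, and $d\le c\wedge2N$. This gives C2 with $H=25$.

For C3, choose $B_j\in P_{d,j}$ within $2^{-j}\sqrt d$ of $B$. For $j\ge1$, the tuple $(d,j,B_0,B_{j-1},B_j)$ belongs to $\Theta$, and we give it mass $2^{-j}$. The mean cost is $6d$, and $\|X_\theta-B\|\le4\sqrt d$. Finally, $\bar B=B_0+\sum_{j\ge1}(B_j-B_{j-1})=B$.

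*Proof of Corollary 1.* In all three cases $H/\lambda\le100$, so $\kappa$ is bounded by an absolute constant. Also $\mathbb E\xi\le1$. This settles (ii) and (iii), where $\eta=0$.

In case (i), let
$$J=\inf_{\mathcal M(\mathbb R_+)}\{\|U^0V^{0\top}-M\|^2+9\kappa\Delta(U^0,V^0)\}.$$
Since $M\in\mathcal X_{2N}(\mathbb R_+)$, we have $J\le18\kappa N$. The infimum in Theorem 1 is therefore at most $(1+1/N)J\le J+18\kappa$. ∎

### 6.6 Proof of Theorem 2

This is a standard reduction to testing. Let $V$ consist of the first $r$ coordinate vectors, so that $M=[U,0]$. In column $\ell$ of $U$, choose $s_\ell$ disjoint groups of $p=\lfloor m_1/s_\ell\rfloor$ coordinates. Independently in each group, draw the mean uniformly from $\{0,\mu e_1,\dots,\mu e_p\}$, where $\mu^2=\frac12\log(p+1)$. Set all other entries to zero.

Let $P_0,\dots,P_p$ be the laws of the data in one group. For any test $\psi$, two applications of the Cauchy–Schwarz inequality give
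$$\frac1{p+1}\sum_{i=0}^pP_i(\psi=i)\le\frac{e^{\mu^2/2}}{p+1}\sum_{i=0}^pP_0(\psi=i)^{1/2}\le(p+1)^{-1/4}\le2^{-1/4}.$$
The candidate means are at least $\mu$ apart, so the Bayes risk in the group is at least $(1-2^{-1/4})\mu^2/4$. Bayes risks add over independent groups, and $\log(p+1)\ge\frac13\log(em_1/s_\ell)$. This gives a lower bound of order $\sum_\ell\varphi(s_\ell,m_1)$. Exchange the roles of $U$ and $V$, and average the two bounds. ∎

### 6.7 Proof of Theorem 3

We compare prior masses, as in Castillo (2008). The matrix $M$ will be a rank-one matrix in which a block of very small entries is set to zero. We show that the prior penalizes reproducing these zeros more than the likelihood rewards it.

In this subsection $\pi$ is the prior (4), $X=UV^\top$, and $m$ is large. Constants may depend on $f$ and $h$. We write $A\preceq B$ when $A\le Be^{o(m\log m)}$, uniformly in $K$ and in the matrices and vectors involved.

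For $x\sim f$, we have $\mathbb P(x\le t)=O(t^a)$ uniformly in $t>0$, and hence $\mathbb Ee^{-x/t}=O(t^a)$. By Chernoff's bound, the mean $\bar x$ of $n$ independent copies satisfies
$$\mathbb P(\bar x\le t)\le(C_3t)^{an}\qquad(t>0).\tag{7}$$
Define the constants
$$t_0=\frac1{eC_3},\quad C_4=1+t_0^{-2},\quad C_5=2+2C_4S_f,\quad\nu=\frac12\wedge\frac1{60a},\quad\omega=\frac{a\nu}{4C_5^2},\quad b=\frac{x_0}4,$$
and the quantities
$$n=\lfloor\nu m\rfloor,\qquad\varepsilon=\Big(\frac{\omega\log m}m\Big)^{1/4},\qquad R=\sqrt m\log m,$$
$$\Gamma=\pi\Big(\sum_{\ell=2}^K\gamma_\ell^2\le C_4\varepsilon^2\Big),\qquad W=\Gamma m^{-m}\varepsilon^{-2n}.$$
Requiring $\gamma_\ell\le\varepsilon/\sqrt m$ for all $\ell$ shows that $\Gamma$ and $W$ are at least $e^{-O(m\log m)}$.

Let $S=\{1,\dots,n\}$ and let $T$ be its complement. Consider vectors $u,v$ with coordinates in $[b\varepsilon,2b\varepsilon]$ on $S$ and in $[b,2b]$ on $T$. Write $u_T$ for $u$ with its coordinates outside $T$ set to zero, and similarly for the other restrictions. Put
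$$M_{u,v}=uv_T^\top+u_Tv_S^\top.$$
This is $uv^\top$ with the block $S\times S$ set to zero, and it has the required factorization. Bars denote averages over the indicated indices. Define
$$\mathcal B=\{\bar X_{S,S}\le b^2\varepsilon^2/100\},\qquad\mathcal S=\mathcal B\cap\bigcup_{u,v}\{\|X-M_{u,v}\|\le R\}.$$

**Step 1: mass near $M_{u,v}$.** We claim that, for all $u,v$,
$$\pi(\|X-M_{u,v}\|\le C_5m\varepsilon^2)\succeq Wm^{-an/2}.\tag{8}$$
Require that $\gamma_1\in[1,2]$ and that all coordinates of $U_{\cdot1}-u$ and $V_{\cdot1}-v$ lie in $[0,m^{-1/2}]$. On these intervals the conditional densities are bounded below by a constant on $T$, and by a constant times $\varepsilon^{a-1}$ on $S$. The event thus has probability $\succeq m^{-m}\varepsilon^{2n(a-1)}$. On it,
$$\|U_{\cdot1}V_{\cdot1}^\top-M_{u,v}\|\le2\sqrt m+m\varepsilon^2\le2m\varepsilon^2.$$
Given $\gamma$, the sum of the other components has expected norm at most $mS_f\sum_{\ell\ge2}\gamma_\ell^2$. By Markov's inequality, its norm is at most $2C_4S_fm\varepsilon^2$ with probability at least $\Gamma/2$. Independence and $\varepsilon\ge m^{-1/4}$ give (8).

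**Step 2: removing rows with large entries.** This step is needed because $f$ may have heavy tails. Put $\tau=m^{1/24}$ and visit the rows $i\in T$ in order. Let $z_\ell$ be the sum of the $x_{i\ell}$ over the rows accepted so far, and let $w_\ell\propto e^{z_\ell/m}$ be probability weights. Accept row $i$ if
$$\max_\ell x_{i\ell}\le m\qquad\text{and}\qquad\sum_\ell w_\ell x_{i\ell}\le\tau.$$
Given the past, the rejection probability is at most $KS_f/m^2+S_f/\tau\le2S_f/\tau$. Say that the procedure *fails* if at least $m/4$ rows are rejected. Failure has probability at most
$$2^m(2S_f/\tau)^{m/4}\preceq m^{-m/96}\le m^{-5an/8}.$$

Each acceptance multiplies $\sum_\ell e^{z_\ell/m}$ by at most $1+2\tau/m$. At the end, therefore, $z_\ell\le m(\log m+2\tau)\le3m\tau$. Unless the procedure fails, the accepted set $I\subset T$ satisfies $|I|\ge m/4$ and $\bar x_{I,\ell}\le12\tau$ for all $\ell$. Construct $J\subset T$ from $y$ in the same way.

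**Step 3: three small averages are needed.** Suppose that $\mathcal S$ holds and that neither procedure fails. On each of the blocks $I\times J$, $S\times J$ and $I\times S$, the average of $X$ differs from that of some $M_{u,v}$ by $O(R/m)=o(\varepsilon)$. Set
$$p_\ell=\frac{\gamma_\ell^2\bar x_{I,\ell}\bar y_{J,\ell}}{b^2},\qquad\sigma_\ell=\frac{\bar x_{S,\ell}}{\varepsilon\bar x_{I,\ell}},\qquad\sigma'_\ell=\frac{\bar y_{S,\ell}}{\varepsilon\bar y_{J,\ell}}.$$
Then $\sum p_\ell$, $\sum p_\ell\sigma_\ell$ and $\sum p_\ell\sigma'_\ell$ all lie in $[1/2,5]$, while $\sum p_\ell\sigma_\ell\sigma'_\ell\le1/100$. In particular, some index $\ell_0$ has $\sigma_{\ell_0}+\sigma'_{\ell_0}\le20$.

Some other index must have $\sigma_\ell\wedge\sigma'_\ell<1$. Otherwise the indices $\ell\ne\ell_0$ would contribute at most $1/100$ to each of $\sum p_\ell\sigma_\ell$ and $\sum p_\ell\sigma'_\ell$. This would give $p_{\ell_0}\sigma_{\ell_0}\sigma'_{\ell_0}\ge0.49^2/5>1/100$, a contradiction.

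So three of the $2K$ independent averages $\bar x_{S,\ell},\bar y_{S,\ell}$ are at most $240\tau\varepsilon$. Let $E_1$ be the event that three such averages exist or that one of the procedures fails. It depends only on $(x,y)$ and contains $\mathcal S$. By (7) and Step 2,
$$\pi(E_1)\preceq(2m)^3(240C_3\tau\varepsilon)^{3an}+m^{-5an/8}\preceq m^{-5an/8}.$$

**Step 4: most scales are small.** Call $\ell$ *light* if $\bar x_{S,\ell}\wedge\bar y_{S,\ell}\le t_0$, and put $k=\lceil\log^2m\rceil$. Let $E_2$ be the event that more than $k$ indices are light. By (7), $\pi(E_2)\le(2me^{-an})^k$, which is negligible compared with $\Gamma m^{-5an/8}$.

On $\mathcal B$, the sum of $\gamma_\ell^2$ over the indices that are not light is at most $\varepsilon^2/t_0^2$. Hence $\mathcal B\setminus E_2$ is contained in
$$E_3=\bigcup_{|D|\le k}\Big\{\sum_{\ell\notin D}\gamma_\ell^2\le\varepsilon^2/t_0^2\Big\}.$$
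For each set $D$ in this union, independence gives
$$\pi\Big(\sum_{\ell\notin D}\gamma_\ell^2\le\varepsilon^2/t_0^2\Big)\,\pi\big(\gamma_1\le\varepsilon/\sqrt k\big)^{|D|}\le\pi\Big(\sum_{\ell=1}^K\gamma_\ell^2\le C_4\varepsilon^2\Big)\le\Gamma.$$
Therefore $\pi(E_3)\le(m+1)^k\big(\alpha(\varepsilon/\sqrt k)^\beta\big)^{-k}\Gamma\preceq\Gamma$. The event $E_3$ depends only on $\gamma$, so it is independent of $E_1$. Since $\mathcal S\subset(E_1\cap E_3)\cup E_2$,
$$\pi(\mathcal S)\preceq\Gamma m^{-5an/8}.\tag{9}$$

**Step 5: choice of $M$.** Draw $(u,v)$ uniformly from its box, with density $b^{-2m}\varepsilon^{-2n}$. Fix $X$, and suppose that some $M_{u',v'}$ is within $R$ of $X$. If $M_{u,v}$ is also within $R$ of $X$, then $\|uv_T^\top-u'v_T'^\top\|\le2R$. Multiplying by $v_T/\|v_T\|^2$ gives
$$\|u-tu'\|\le2R/\|v_T\|=O(\log m)\qquad\text{for some }t\in[1/2,2].$$
Thus $u$ lies in a fixed union of $O(\sqrt m)$ balls of radius $O(\log m)$. A ball of radius $s$ in $\mathbb R^m$ has volume at most $(5s/\sqrt m)^m$, so this union has volume $\preceq m^{-m/2}$. The rows indexed by $T$ give the same conclusion for $v$. Uniformly in $X$, we obtain
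$$\mathbb P_{u,v}(\|X-M_{u,v}\|\le R)\preceq m^{-m}\varepsilon^{-2n}.$$
By Fubini's theorem and (9), some $M=M_{u,v}$ satisfies
$$\pi(\mathcal B\cap\{\|X-M\|\le R\})\preceq Wm^{-5an/8}.\tag{10}$$

**Step 6: conclusion.** For this $M$, the quasi-posterior is proportional to $\Lambda\,\mathrm d\pi$, where
$$\Lambda(X)=\exp\{-\tfrac14\|X-M\|^2+\tfrac12\langle\mathcal E,X-M\rangle\},\qquad\mathbb E\Lambda(X)=e^{-\|X-M\|^2/8}.$$
Let $\mathcal G$ be the event in (8), and set $Z_0=\pi(\mathcal G)e^{-C_5^2m^2\varepsilon^4/4}$. By (8) and the choice of $\omega$, $Z_0\succeq Wm^{-9an/16}$.

Jensen's inequality under $\pi(\cdot\mid\mathcal G)$ gives $\int\Lambda\,\mathrm d\pi\ge Z_0e^\zeta$, where $\zeta$ is a centered Gaussian variable. So $\int\Lambda\,\mathrm d\pi\ge Z_0$ with probability at least $1/2$. On the other hand, (10) gives
$$\mathbb E\int_{\mathcal B}\Lambda\,\mathrm d\pi\le\pi(\mathcal B\cap\{\|X-M\|\le R\})+e^{-R^2/8}=o(Z_0),$$
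because $5/8>9/16$ and $R^2=m\log^2m$. By Markov's inequality, $\widehat\rho_{1/4}(\mathcal B)\le1/2$ with probability at least $1/4$.

Since $X$ is non-negative, on this event the average of $\widehat M_{1/4}$ over $S\times S$ is at least $b^2\varepsilon^2/200$. The matrix $M$ vanishes on this block. Consequently,
$$\mathbb E\|\widehat M_{1/4}-M\|^2\ge\frac{n^2b^4\varepsilon^4}{4\cdot200^2}\ge c_0\,m\log m.\qquad∎$$
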